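# On the convergence and complexity of a derivative-free HS type method for Lipschitz symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Chen proved global and R-linear convergence of a derivative-free Hestenes-Stiefel (HS) type method for symmetric equations $F(x)=0$ with a Lipschitz Jacobian. We change the line search and the difference parameter of their method and remove the differentiability of $F$. We assume that $F$ is a locally Lipschitz gradient mapping which is Lipschitz on a prescribed neighborhood of a level set of $\|F\|$, as is automatic when that set is bounded. Then a Goldstein stationarity measure of $\frac12\|F\|^2$ tends to zero along the whole sequence. It falls below $\varepsilon$ within $O(\varepsilon^{-3})$ evaluations of $F$, independently of the dimension $n$. For $n\ge\varepsilon^{-3}$, this order is optimal among deterministic methods that use only values of $F$. The convergence is R-linear if some limit point is a solution satisfying one of four conditions, three of which allow singular Jacobians.

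**Keywords.** HS method, symmetric nonlinear equations, nonsmooth equations, global convergence, evaluation complexity, linear convergence.

**AMS subject classification.** 65H10, 65K05, 90C56, 90C60.

## 1 Introduction

Conjugate gradient methods store only a few vectors, and for symmetric equations they can be run without derivatives. This paper shows that the derivatives need not exist everywhere, and determines the worst-case cost in that situation.

We study the system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ is locally Lipschitz and its Jacobian $J(x)$ is symmetric for almost every $x$. By mollification, this is equivalent to $F=\nabla\phi$ for a function $\phi$ with a locally Lipschitz gradient. A nondifferentiable example is the gradient of the augmented Lagrangian of a smooth inequality constrained problem. Only values of $F$ are available.

Since (1.1) may have no solution, global results concern stationarity of $f(x)=\frac12\|F(x)\|^2$. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(z)$ as $z\to x$ outside any given null set [3, Theorem 2.5.1]. The Goldstein subdifferential [6] is the compact set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z)$. We use the measure

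$$\chi(x)=\inf\{\varepsilon>0\mid \operatorname{dist}(0,\partial_\varepsilon f(x))\le\varepsilon\}.\tag{1.2}$$

It satisfies $|\chi(x)-\chi(z)|\le\|x-z\|$, and $\chi(x)=0$ if and only if $0\in\partial f(x)$.

Li and Fukushima [12] used symmetry to approximate $\nabla f$ by one difference quotient. Zhou and Chen [20] combined this quotient with the three-term HS direction of [19]. They proved $\nabla f(x_k)\to0$ for a bounded level set and a Lipschitz Jacobian, and R-linear convergence to a nonsingular limit. Later work such as [21], and the complexity analysis in [7], also assumes a Lipschitz Jacobian. Recently Su, Zhang and Zhao [16] obtained dimension-free linear convergence without any continuity of $J$, by means of Moreau envelopes. Their theorem requires uniform nondegeneracy, which makes $F$ a bi-Lipschitz homeomorphism of $R^n$.

When neither smoothness nor nondegeneracy is available, one can treat $f$ as a general Lipschitz function. Randomized methods then reach $\chi\le\varepsilon$ with $O(\varepsilon^{-4})$ generalized gradients, up to logarithms [18], or with $O(n\varepsilon^{-4})$ function values [11]. For that general class, deterministic methods have no dimension-free bound [9], and in fact need exponentially many calls [5, 10].

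We give a deterministic variant of the method of [20] with the following properties, valid when $F$ is Lipschitz near a level set (Assumption 3.1).

- The whole sequence satisfies $\chi(x_k)\to0$. For $F\in C^1$ with a bounded level set, this gives the global conclusion of [20] without a Lipschitz Jacobian.
- A point with $\chi<\varepsilon$ is found in $O(\varepsilon^{-3})$ evaluations, independently of $n$. For $n\ge\varepsilon^{-3}$, no deterministic method using only values of $F$ has a better worst-case order.
- If a limit point solves (1.1), convergence is R-linear under Assumption 3.2. This covers $C^1$ mappings with a local error bound and all piecewise affine symmetric mappings.

To our knowledge, no deterministic dimension-free bound was previously known for this class. Section 2 describes the algorithm, Section 3 proves the convergence results, and Section 4 proves the lower bound.

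## 2 Motivation and the algorithm

The difference quotient of [12] is

$$g(x,\tau)=\frac{F(x+\tau F(x))-F(x)}{\tau}.\tag{2.1}$$

In [20] the parameters $\tau$ form a summable sequence and $g$ serves as an approximation of $\nabla f$. For nonsmooth $F$ this interpretation fails, and $-g$ may be an ascent direction of $f$.

We compare $g$ instead with the gradient of

$$\Phi_\tau(x)=\max_u\Big\{\frac{\phi(x+\tau u)-\phi(x)}{\tau}-\frac12\|u\|^2\Big\},\tag{2.2}$$

where $u$ ranges over a ball specified in Lemma 3.3. This is a scaled gap between $-\phi$ and its Moreau envelope. Moreau envelopes were already used in [16] to build a smooth substitute for $\|F\|^2$. We shall see that, with no nondegeneracy, $g(\cdot,\tau)$ approximates $\nabla\Phi_\tau$ and $f$ approximates $\Phi_\tau$, both with *relative* error $O(\tau)$.

Two changes follow from this. We keep $\tau$ fixed until $g$ becomes small. Also, since $f$ may oscillate while $\Phi_\tau$ decreases, we test $f$ against a reference value $R_k$ that retains unused tolerance from earlier steps. Reference values are familiar from nonmonotone line searches [17].

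Write $F_k=F(x_k)$, $g_k=g(x_k,\tau_k)$ and $s_k=x_{k+1}-x_k$. If $k=0$ or $s_{k-1}=0$, let $d_k=-g_k$. Otherwise we take the direction of [20],

$$d_k=-g_k+\frac{g_k^T\gamma_{k-1}}{d_{k-1}^T\gamma_{k-1}}d_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^T\gamma_{k-1}}\gamma_{k-1},\tag{2.3}$$

where $\mu>0$ and

$$\gamma_{k-1}=y_{k-1}+\Big(\mu+\max\Big\{0,-\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2}\Big\}\Big)s_{k-1},\qquad y_{k-1}=F(x_{k-1}+F_k-F_{k-1})-F_{k-1}.$$

Here $s_{k-1}$ is a positive multiple of $d_{k-1}$, so $d_{k-1}^T\gamma_{k-1}\ge\mu\|d_{k-1}\|\|s_{k-1}\|>0$. In both cases

$$g_k^Td_k=-\|g_k\|^2.\tag{2.4}$$

For $\eta>0$ put $\eta_j=\eta/((j+1)(j+2))$, so that $\sum_{j\ge0}\eta_j=\eta$.

**Algorithm 2.1**

**Step 1.** Choose $x_0\in R^n$, $\mu>0$, $\eta>0$ and $\sigma\in(0,1)$. Set $\alpha_0=\tau_0=1$, $j_0=0$, $R_0=(1+\eta_0)f(x_0)$ and $k:=0$.

**Step 2.** If $F_k=0$, stop. If $\|g_k\|\le\tau_k\|F_k\|$ (a *refinement*), set $\alpha_{k+1}=\alpha_k$, $\tau_{k+1}=\tau_k/2$ and go to Step 5.

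**Step 3.** Compute $d_k$ and test

$$f(x_k+\alpha_kd_k)\le R_k-\sigma\alpha_k\|g_k\|^2.\tag{2.5}$$

If the test fails (a *rejection*), set $\alpha_{k+1}=\alpha_k/2$, $\tau_{k+1}=\min\{\tau_k,\sqrt{\alpha_{k+1}}\}$ and go to Step 5.

**Step 4** (*serious step*). Set $x_{k+1}=x_k+\alpha_kd_k$, $(\alpha_{k+1},\tau_{k+1},j_{k+1})=(\alpha_k,\tau_k,j_k)$ and

$$R_{k+1}=\min\{R_k-\sigma\alpha_k\|g_k\|^2,\ (1+\eta_{j_k})f(x_{k+1})\}.$$

Increase $k$ by one and return to Step 2.

**Step 5** (*null step*). Set $x_{k+1}=x_k$, $j_{k+1}=j_k+1$ and $R_{k+1}=(1+\eta_{j_{k+1}})f(x_k)$. Increase $k$ by one and return to Step 2.

**Remark 2.1** An iteration uses at most three evaluations of $F$ and $O(n)$ storage. No Lipschitz constant is needed, and neither $\phi$ nor $\Phi_\tau$ is evaluated. Below we assume that the algorithm does not stop at an exact solution.

## 3 Global and linear convergence properties

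We treat global convergence first, then complexity, and finally the local rate. Put

$$\Omega=\{x\mid f(x)\le e^\eta f(x_0)\},\qquad B=e^{\eta/2}\|F_0\|,\qquad N=\{x\mid\operatorname{dist}(x,\Omega)<3B\}.$$

Thus $\|F\|\le B$ on $\Omega$.

**Assumption 3.1** There is $M\ge1$ such that $\|F(x)-F(z)\|\le M\|x-z\|$ for all $x,z\in N$.

Since $F$ is locally Lipschitz, this holds whenever $\Omega$ is bounded.

To record the effect of extra smoothness, we use an exponent $\nu\in[0,1]$. The case $\nu=0$ means no further assumption, and then we put $L=2M$. The case $\nu>0$ means that $F$ is differentiable on $N$ and

$$\|J(x)-J(z)\|\le L\|x-z\|^\nu,\quad\forall x,z\in N.\tag{3.1}$$

Let $\mathcal S$ be the set of serious iterations, and let $P_k=R_k\prod_{i>j_k}(1+\eta_i)$.

**Lemma 3.1.** *Under Assumption 3.1, $\{P_k\}$ is nonincreasing, $x_k\in\Omega$, and*

$$f(x_k)\le P_k\le e^\eta f(x_k),\qquad P_{k+1}\le P_k-\sigma\alpha_k\|g_k\|^2\quad(k\in\mathcal S),\tag{3.2}$$

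$$\sum_{k\in\mathcal S}\alpha_k\|g_k\|^2\le\frac{B^2}{2\sigma}.\tag{3.3}$$

*Moreover, with $M_1=3+4M^2/\mu$,*

$$\|g_k\|\le M\|F_k\|,\qquad\|d_k\|\le M_1\|g_k\|,\qquad\tau_k\le2^{-j_k/3}.\tag{3.4}$$

*Proof.* Steps 4 and 5 preserve $f(x_k)\le R_k\le(1+\eta_{j_k})f(x_k)$. Together with the update in Step 4, this gives (3.2). At a null step, $P_{k+1}=f(x_k)\prod_{i>j_k}(1+\eta_i)\le P_k$. Since $P_0\le e^\eta f(x_0)=B^2/2$, we get $x_k\in\Omega$ and (3.3).

The points used in $g_k$ and $y_{k-1}$ therefore lie in $N$. Hence $\|g_k\|\le M\|F_k\|$, $\|y_{k-1}\|\le M^2\|s_{k-1}\|$ and $\|\gamma_{k-1}\|\le(2M^2+\mu)\|s_{k-1}\|$. The bound on $d_k$ follows from (2.3), as in [20].

Among the first $j_k$ null steps there are at least $j_k/3$ refinements or at least $2j_k/3$ rejections. As $\tau_k\le\sqrt{\alpha_k}$ always holds, both cases give $\tau_k\le2^{-j_k/3}$. □

**Lemma 3.2.** *Under Assumption 3.1,*

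$$\chi(x_k)\le2M^2B\tau_k\ \text{ at a refinement},\qquad\chi(x_k)\le2M^2\|g_k\|\ \text{ at every other iteration}.\tag{3.5}$$

*Proof.* Let $x\in\Omega$, $0<\tau\le1$ and $z_t=x+v+t\tau F(x)$. By Fubini's theorem, for almost every $v$ the point $z_t$ avoids a given null set for almost every $t\in[0,1]$. In particular, $J(z_t)$ exists and is symmetric for almost every $t$. Along such $v$,

$$g(x,\tau)=\lim_{v\to0}\frac{F(z_1)-F(z_0)}{\tau}=\lim_{v\to0}\int_0^1J(z_t)F(x)\,dt.\tag{3.6}$$

Put $\delta=\|v\|+\tau\|F(x)\|$. By symmetry, $J(z_t)F(z_t)=\nabla f(z_t)$. So for small $v$ the integral in (3.6) is within $M^2\delta$ of $\int_0^1\nabla f(z_t)\,dt\in\partial_\delta f(x)$. Letting $v\to0$ and using $M\ge1$, we obtain

$$\chi(x)\le\|g(x,\tau)\|+M^2\tau\|F(x)\|.$$

The test in Step 2 now gives (3.5). □

The next lemma replaces the smoothness of $f$. Let $U=\{x\mid\operatorname{dist}(x,\Omega)<B/M\}$, and note that $\|F\|<2B$ on $U$.

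**Lemma 3.3.** *Suppose that Assumption 3.1 holds and $0<\tau\le1/(2M)$. Define $\Phi_\tau$ by (2.2) with $\|u\|\le4B$. Then $\Phi_\tau\in C^1(U)$, and for $x\in U$,*

$$(1-M\tau)\Phi_\tau(x)\le f(x)\le(1+M\tau)\Phi_\tau(x),\tag{3.7}$$

$$\|\nabla\Phi_\tau(x)-g(x,\tau)\|\le2M\tau\|g(x,\tau)\|.\tag{3.8}$$

*Proof.* All points $x+\tau u$ lie in $N$. Hence the maximand in (2.2) differs from $F(x)^Tu-\frac12\|u\|^2$ by at most $\frac12M\tau\|u\|^2$. Maximizing the resulting upper and lower bounds gives (3.7).

The map $u\mapsto F(x+\tau u)$ sends the ball $\|u\|\le4B$ into itself and is a contraction. Let $u(x)$ be its fixed point. The maximand has gradient $F(x+\tau u)-u$ and is strongly concave, so $u(x)$ is its unique maximizer. By Danskin's theorem [4], $\Phi_\tau$ is continuously differentiable and

$$\nabla\Phi_\tau(x)=\frac{F(x+\tau u(x))-F(x)}{\tau}=\frac{u(x)-F(x)}{\tau}.$$

The first expression gives $\|\nabla\Phi_\tau(x)-g(x,\tau)\|\le M\|u(x)-F(x)\|$. By the second, the right side equals $M\tau\|\nabla\Phi_\tau(x)\|$. Hence $\|\nabla\Phi_\tau(x)\|\le2\|g(x,\tau)\|$, and (3.8) follows. □

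**Lemma 3.4.** *Under Assumption 3.1 there is $c_1\in(0,1/2)$, depending only on $M,B,L,\mu,\eta,\sigma$, such that*

$$\alpha_k\ge c_1\tau_k^{1-\nu}\ge c_1\tau_k,\quad\forall k.\tag{3.9}$$

*If a rejection gives $\tau_{k+1}<\tau_k$, then $\tau_{k+1}\ge c_1$.*

*Proof.* Since $\tau_k\le2^{-j_k/3}$ and $\eta_j$ decays only polynomially, there is $j^*$ such that $j_k\ge j^*$ implies

$$4MM_1\tau_k\le1-\sigma,\qquad1+M\tau_k\le(1+\eta_{j_k})(1-M\tau_k).\tag{3.10}$$

Put $M_2=M^2+L\max\{1,B\}$ and $c_0=(1-\sigma)/(4M_2M_1^2)$. The iterations with a common value $j_k=j$ share the same $\alpha$ and $\tau$. We claim that none of them is a rejection if $j\ge j^*$ and $\alpha\le c_0\tau^{1-\nu}$.

Consider such an iteration that reaches Step 3, and let $z\in[x_k,x_k+\alpha d_k]$. Then $\|z-x_k\|\le c_0M_1MB<B/M$, so $z\in U$. With $a=\tau F_k$ we have

$$\tau\big(g(z,\tau)-g_k\big)=\big[F(z+\tau F(z))-F(z+a)\big]+\big[F(z+a)-F(x_k+a)-F(z)+F(x_k)\big].$$

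The first bracket has norm at most $M^2\tau\|z-x_k\|$. The second has norm at most $L\|a\|^\nu\|z-x_k\|$. This is immediate for $\nu=0$, and follows by integrating (3.1) for $\nu>0$. Therefore

$$\|g(z,\tau)-g_k\|\le M_2\tau^{\nu-1}\|z-x_k\|\le\frac{1-\sigma}{4M_1}\|g_k\|.$$

In particular $\|g(z,\tau)\|\le\frac54\|g_k\|$. By (3.8) and (3.10),

$$\|\nabla\Phi_\tau(z)-g_k\|\le\Big(\frac58+\frac14\Big)\frac{1-\sigma}{M_1}\|g_k\|.$$

By (2.4) and (3.4), it follows that $\nabla\Phi_\tau(z)^Td_k\le-\sigma\|g_k\|^2$. Thus

$$\Phi_\tau(x_k+\alpha d_k)\le\Phi_\tau(x_k)-\sigma\alpha\|g_k\|^2.\tag{3.11}$$

We now prove by induction that $R_k\ge(1+M\tau)\Phi_\tau(x_k)$ while $j_k=j$. By (3.7) and (3.10),

$$(1+\eta_j)f\ge(1+M\tau)\Phi_\tau\quad\text{on }U,\tag{3.12}$$

so the inequality holds at the first such iteration. If it holds at $k$ and Step 3 is reached, then (3.7) and (3.11) give

$$f(x_k+\alpha d_k)\le(1+M\tau)\Phi_\tau(x_k+\alpha d_k)\le R_k-\sigma\alpha\|g_k\|^2.$$

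So the step is serious. By this display and (3.12), both terms defining $R_{k+1}$ are at least $(1+M\tau)\Phi_\tau(x_{k+1})$. This proves the claim.

After any rejection we thus have $\alpha_{k+1}\ge2^{-j^*}$ or $\alpha_{k+1}\ge\frac12c_0\tau_k^{1-\nu}$. Only rejections change $\alpha_k$, and $\tau_k\le1$ is nonincreasing. Hence (3.9) holds with $c_1=\min\{2^{-j^*},c_0/2\}$. If a rejection reduces $\tau_k$, then $\tau_{k+1}^2=\alpha_{k+1}\ge c_1\tau_{k+1}$, which is the last assertion. □

**Lemma 3.5.** *Under Assumption 3.1, if there are only finitely many refinements, then $\{x_k\}$ converges R-linearly to a solution of (1.1).*

*Proof.* By Lemma 3.4, $\tau_k\ge\bar\tau$ for some $\bar\tau>0$. By (3.4), there are only finitely many null steps. For large $k$ we therefore have $k\in\mathcal S$, $\alpha_k\ge c_1\bar\tau$ and $\|g_k\|>\bar\tau\|F_k\|$. Then (3.2) gives

$$P_{k+1}\le(1-2\sigma c_1\bar\tau^3e^{-\eta})P_k.$$

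So $\|F_k\|\to0$ R-linearly. Summing $\|s_k\|\le M_1M\|F_k\|$ completes the proof. □

We can now state the global convergence theorem.

**Theorem 3.1.** *Under Assumption 3.1, the iterates of Algorithm 2.1 satisfy*

$$\lim_{k\to\infty}\chi(x_k)=0.$$

*Proof.* If there are finitely many refinements, use Lemma 3.5 and the continuity of $\chi$. Otherwise $\tau_k\to0$, and (3.5) gives $\liminf\chi(x_k)=0$.

Fix $\varepsilon>0$ and let $I=\{k\mid\chi(x_k)\ge\varepsilon\}$. For $k\in I\cap\mathcal S$, (3.4) and (3.5) give

$$\|s_k\|\le M_1\alpha_k\|g_k\|\le2M^2M_1\varepsilon^{-1}\alpha_k\|g_k\|^2.$$

Since $s_k=0$ for $k\notin\mathcal S$, (3.3) shows that $\sum_{k\in I}\|s_k\|<\infty$. Given $k$, let $l\ge k$ be the first index outside $I$. Then

$$\chi(x_k)\le\chi(x_l)+\|x_l-x_k\|\le\varepsilon+\sum_{i\in I,\ i\ge k}\|s_i\|.$$

Hence $\limsup\chi(x_k)\le\varepsilon$ for every $\varepsilon>0$. □

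Continuity of $\chi$ and compactness give the following consequence.

**Corollary 3.1.** *Under Assumption 3.1, every limit point $x^*$ satisfies $0\in\partial f(x^*)$. If $F\in C^1$ and $\Omega$ is bounded, then $\|\nabla f(x_k)\|\to0$.*

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $0<\varepsilon\le1$. Then Algorithm 2.1 produces an iterate with $\chi(x_k)<\varepsilon$ within $C\varepsilon^{-3}$ evaluations of $F$. If (3.1) also holds with $\nu\in(0,1]$, then $C\varepsilon^{\nu-3}$ evaluations suffice. The constant $C$ depends only on $M,B,L,\mu,\eta,\sigma$.*

*Proof.* Suppose that $\chi(x_k)\ge\varepsilon$ for all $k<K$. By (3.5), a refinement with $k<K$ has $\tau_k\ge\varepsilon/(2M^2B)$. With Lemma 3.4 this gives

$$\tau_k\ge\bar\tau:=\min\{c_1,\varepsilon/(4M^2B)\},\quad k\le K.$$

By (3.4), at most $3\log_2(1/\bar\tau)$ of the first $K$ iterations are null steps. By (3.5) and (3.9), each serious step contributes at least $c_1\bar\tau^{1-\nu}\varepsilon^2/(4M^4)$ to the sum (3.3). Thus

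$$K\le3\log_2\frac1{\bar\tau}+\frac{2M^4B^2}{\sigma c_1\bar\tau^{1-\nu}\varepsilon^2}=O(\varepsilon^{\nu-3}).$$

Each iteration uses at most three evaluations. □

**Remark 3.1** The algorithm does not use $\nu$. For $\nu=1$, the setting of [20], it attains the usual order $\varepsilon^{-2}$ of gradient methods.

We turn to the local rate.

**Assumption 3.2** Some limit point $x^*$ of $\{x_k\}$ solves (1.1), and one of the following holds, where $\kappa>0$ is a constant.

(i) $\|x-z\|\le\kappa\|F(x)-F(z)\|$ for $x,z$ near $x^*$.

(ii) Near $x^*$, $F$ is $C^1$ and $\operatorname{dist}(x,F^{-1}(0))\le\kappa\|F(x)\|$.

(iii) Near $x^*$, $\|x-x^*\|\le\kappa\|F(x)\|$. Also $F(z)-J(z)(z-x^*)=o(\|z-x^*\|)$ as $z\to x^*$ through points of differentiability, as is true when $F$ is semismooth at $x^*$.

(iv) $R^n$ is a finite union of closed polyhedra $X_i$ on which $F(x)=A_ix+b_i$.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2 there are $m,\rho>0$ such that*

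$$\|g(x,\tau)\|\ge m\|F(x)\|\quad\text{for }\|x-x^*\|\le\rho,\ 0<\tau\le\rho.\tag{3.13}$$

*Proof.* Case (i) follows from (2.1). In the other cases we claim that, for a suitable $\kappa$, each $x$ near $x^*$ with $F(x)\ne0$ admits a point $\bar x$ such that

$$\|x-\bar x\|\le\kappa\|F(x)\|,\qquad\|F(z)-J(z)(z-\bar x)\|\le\tfrac14\|F(x)\|\tag{3.14}$$

for almost every $z$ in the ball $\|z-x\|\le\|F(x)\|$.

In case (ii) take a solution nearest to $x$, and in case (iii) take $\bar x=x^*$. In both cases $\|z-\bar x\|\le(1+\kappa)\|F(x)\|$, and the remainder in (3.14) is $o(\|z-\bar x\|)$ as $x\to x^*$.

In case (iv), let $I$ index the polyhedra that meet the ball. For $x$ near $x^*$ they all contain $x^*$. So the linear system

$$\bar x\in X_i,\qquad A_i\bar x+b_i=0\qquad(i\in I)$$

is consistent, and $x$ violates it by $O(\|F(x)\|)$. By Hoffman's theorem [8], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation. There are finitely many sets $I$, so the system has a solution $\bar x$ with $\|x-\bar x\|\le\kappa\|F(x)\|$ for a fixed $\kappa$. For this $\bar x$ the remainder in (3.14) vanishes almost everywhere. The claim follows.

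From (3.14) we get

$$\|J(z)(x-\bar x)-F(x)\|\le\tfrac14\|F(x)\|+2M\|z-x\|.$$

For $\tau\le1/(8M)$, symmetry and (3.6) then give

$$g(x,\tau)^T(x-\bar x)=\lim_{v\to0}\int_0^1F(x)^TJ(z_t)(x-\bar x)\,dt\ge\tfrac12\|F(x)\|^2.$$

So (3.13) holds with $m=1/(2\kappa)$. □

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, the whole sequence $\{x_k\}$ converges R-linearly to $x^*$.*

*Proof.* By Lemma 3.5, it suffices to exclude infinitely many refinements. Suppose that they occur, so that $\tau_k\to0$.

If $\|x_k-x^*\|\le\rho$ and $\tau_k\le\rho$, then Lemma 3.1 and (3.13) give

$$P_k-P_{k+1}\ge c_2\|s_k\|\sqrt{P_k},\qquad c_2=\sigma me^{-\eta/2}/M_1.$$

Hence

$$\|s_k\|\le\frac2{c_2}\big(\sqrt{P_k}-\sqrt{P_{k+1}}\big).\tag{3.15}$$

Since $x^*$ is a limit point and $f(x^*)=0$, (3.2) provides an index $l$ with

$$\|x_l-x^*\|+2\sqrt{P_l}/c_2<\rho,\qquad\tau_l<\min\{\rho,m\}.$$

By induction and (3.15), $\|x_k-x^*\|<\rho$ for all $k\ge l$. Then $\|g_k\|\ge m\|F_k\|>\tau_k\|F_k\|$ for all $k\ge l$. So no further refinement occurs, a contradiction. □

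**Remark 3.2** If $F\in C^1$ and $J$ is nonsingular at a limit point, then Corollary 3.1 shows that this point is a solution, and (i) holds. This covers the local setting of [20]. Case (i) is a local form of the nondegeneracy used in [16]. The scalar mapping $F(x)=|x|$ satisfies (iii) and (iv), but neither (i) nor (ii).

## 4 Optimality in the nonsmooth case

In this section a *deterministic method* is any rule that starts at $0$ and chooses each new evaluation point from the values of $F$ already obtained. Its output is counted as an evaluation point.

We use a resisting oracle [13] and a chain of hidden coordinates [2], with cutoff factors similar to those of [1]. The chain has about $\varepsilon^{-2}$ links. The additional step is to conceal each link for about $\varepsilon^{-1}$ evaluations, by reporting the values of a field that is not a gradient. The next lemma shows that such values can be fitted afterwards by a gradient. Its shortest path argument follows Rockafellar's construction of potentials [14].

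Fix $C^\infty$ functions on $R$, with compactly supported derivatives, as follows.

- For $m\in\{0,3,4,8,10\}$, $\pi_m$ takes values in $[0,1]$, equals $0$ for $|s|\le m$, and equals $1$ for $|s|\ge m+1$.
- $w(s)=s$ for $|s|\le3$.
- $\Lambda$ is nondecreasing, vanishes near $0$, and $\Lambda'(s)=1$ for $1\le|s|\le12$.

Below, $C$ denotes absolute constants and $\operatorname{Lip}$ a Lipschitz constant.

**Lemma 4.1.** *Let $v(b,y)=(\pi_{10}(b)w(y),0)$, and let $Z\subset R^2$ be a nonempty set of at most $K$ points. There is $\psi\in C^1(R^2)$ such that*

$$\nabla\psi=v\ \text{ on }Z,\qquad\psi(b,y)=0\ \text{ for }|b|\le8,\qquad|\psi|+\|\nabla\psi\|\le C,\qquad\operatorname{Lip}\nabla\psi\le CK.$$

*Proof.* After dividing $v$ by a constant, we may assume $\|v\|\le1$ and $\operatorname{Lip}v\le1$. Put $\omega(d)=\min\{Kd^2,d\}$. For $u,u'\in Z$, give the edge from $u$ to $u'$ the cost

$$v(u)^T(u'-u)+4\omega(\|u'-u\|).$$

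Consider a path with at most $K$ edges and length $\ell$. Its edges of length at least $\ell/(2K)$ have total length at least $\ell/2$. So the terms $4\omega$ sum to at least $\min\{\ell^2,\ell\}$. The linear terms sum to at least $-\ell$. For a closed path they also sum to at least $-\ell^2$, as one sees by subtracting the value of $v$ at one vertex. Hence all cycles have nonnegative cost. A simple path has cost at least $-1$, and nonnegative cost if $\ell\ge1$.

Let $\lambda(u)$ be the least cost of a path ending at $u$, the trivial path included. Then $-1\le\lambda\le0$. If $u=(b,y)$ with $|b|\le9$, then $v=0$ along every path of length less than $1$ ending at $u$, so $\lambda(u)=0$. Appending one edge in either direction, and using $|(v(u')-v(u))^T(u'-u)|\le2\omega(\|u'-u\|)$, we get

$$|\lambda(u')-\lambda(u)-v(u)^T(u'-u)|\le6\omega(\|u'-u\|).\tag{4.1}$$

Thus $\lambda$ and $v$ are bounded by $1$, $v$ is $1$-Lipschitz, and the remainder in (4.1) is at most $6K\|u'-u\|^2$. Under these conditions Whitney's extension theorem [15, Chapter VI, Theorem 4] gives $\theta_1\in C^1(R^2)$ with $\theta_1=\lambda$ and $\nabla\theta_1=v$ on $Z$, and $\operatorname{Lip}\nabla\theta_1\le CK$.

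By (4.1), $\lambda$ is also $7$-Lipschitz. Extend it to a $7$-Lipschitz function from $R^2$ to $[-1,0]$, and mollify with radius $1/K$ to obtain $\theta_2$. Then $\|\nabla\theta_2\|\le7$ and $\|\nabla^2\theta_2\|\le CK$. Within distance $3/K$ of $Z$ we have $|\theta_1-\theta_2|\le C/K$ and $\|\nabla\theta_1\|\le C$.

Let $\zeta$ be the mollification, with radius $1/K$, of the indicator of the $2/K$-neighborhood of $Z$. It equals $1$ near $Z$, vanishes beyond distance $3/K$, and satisfies $\|\nabla\zeta\|\le CK$ and $\|\nabla^2\zeta\|\le CK^2$. By the product rule,

$$\psi=\pi_8(b)\big(\theta_2+\zeta(\theta_1-\theta_2)\big)$$

satisfies the stated bounds. The factor $\pi_8$ does not affect the interpolation, because $\lambda$ and $v$ vanish at the points of $Z$ with $|b|\le9$. □

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$ and $n\ge\varepsilon^{-3}$. For every deterministic method there is a gradient mapping $F:R^n\to R^n$, with $\operatorname{Lip}F\le2$ and $\|F(0)\|=1$, such that $\chi\ge\varepsilon$ at each of the first $\lfloor c\varepsilon^{-3}\rfloor$ evaluation points.*

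*Proof.* Let $K=\lfloor c_3/\varepsilon\rfloor$, $T=K^2$ and $c=(c_3/2)^3$, where the absolute constant $c_3\le1/2$ is chosen below. Then $K^3\ge c\varepsilon^{-3}$ and $n\ge1+2T+K^3$.

*(a) A family of mappings.* Let $e,p_1,q_1,\dots,p_T,q_T$ be orthonormal vectors, and let $\psi_1,\dots,\psi_T$ be functions given by Lemma 4.1. For $\xi\in R^n$ put

$$y=e^T\xi,\qquad r_j=p_j^T\xi,\qquad a_j=q_j^T\xi,\qquad b_j=a_j-r_j,\qquad m_j=\max\{|a_j|,|r_j|\},$$

with the conventions $a_0=r_0=6$, $a_{T+1}=0$ and $\psi_0=0$. For $0\le j\le T$ define

$$\Gamma_j=\sum_{i=j+1}^T\big(\pi_3(a_i)+\pi_3(r_i)\big),\qquad G_j=1-\pi_0(2\Gamma_j),$$

$$H_j=w(y)\big[\pi_{10}(b_j)w(r_j)+\pi_4(r_j)w(a_{j+1})\big]+\psi_j(b_j,y).$$

With an absolute constant $A$ to be fixed, let

$$V=\sum_{j=0}^TG_jH_j,\qquad Q=V+AKw(y/K)\sum_{j=1}^T\big(\Lambda(a_j)+\Lambda(r_j)\big),\tag{4.2}$$

$$F(x)=(1+|e^Tx|)e+E(x),\qquad E(x)=4\varepsilon^2\nabla Q(x/\varepsilon).\tag{4.3}$$

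This is a gradient mapping. Near $\xi=0$ we have $Q=ya_1$, so $F(0)=e$.

If $m_j<4$, then $H_j$ vanishes near the point. If $m_j\ge4$, then all $G_i$ with $i<j$ vanish near the point. Therefore

$$V=G_jH_j\ \text{ near }\xi,\quad\text{where }j\text{ is the last index with }m_j\ge4\text{ at }\xi.\tag{4.4}$$

Since $\pi_3\ge0$ has a bounded second derivative, $(\pi_3')^2\le C\pi_3$, and so $\|\nabla\Gamma_j\|^2\le C\Gamma_j$. The Hessian of $\Gamma_j$ is diagonal in our coordinates and bounded. As $G_j=0$ for $\Gamma_j\ge1/2$, the first two derivatives of $G_j$ are bounded by $C$. By (4.4) and Lemma 4.1,

$$\|\nabla V\|\le C,\qquad\operatorname{Lip}\nabla V\le CK.$$

Every function $\psi_i(b_i,y)$ is constant along $p_j+q_j$. So differentiating $V$ in this direction produces no derivative of any $\psi_i$. Hence there is an absolute constant $C_0$ with

$$\|\nabla\big((p_j+q_j)^T\nabla V\big)\|\le C_0,\quad1\le j\le T.\tag{4.5}$$

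We fix $A=C_0+1$.

The second term of $Q$ has gradient bounded by $C(T+K\sqrt T)$ and Hessian bounded by $C(T/K+\sqrt T+K)$. Thus $\|\nabla Q\|\le CK^2$ and $\operatorname{Lip}\nabla Q\le CK$, which gives

$$\|E\|\le Cc_3^2,\qquad\operatorname{Lip}E\le Cc_3.\tag{4.6}$$

For small $c_3$ both bounds are at most $1/4$, and then $\operatorname{Lip}F\le2$.

*(b) If $p_T^Tx=0$, then $\chi(x)\ge\varepsilon$.* Let $\mathcal B$ be the open unit ball about $\xi=x/\varepsilon$. It suffices to find $h\ne0$ such that $h^T\nabla f\ge\varepsilon\|h\|$ almost everywhere on $\varepsilon\mathcal B$. Indeed, this gives $\operatorname{dist}(0,\partial_\delta f(x))\ge\varepsilon$ for all $\delta<\varepsilon$.

If $|y|\ge1$ at $\xi$, then $y$ has constant sign on $\mathcal B$. Take $h=\operatorname{sign}(y)e$. Then $Jh=e+E'h$, and

$$h^T\nabla f=F^TJh\ge\big(\tfrac34+\varepsilon|y|\big)-\tfrac14\big(\tfrac54+\varepsilon|y|\big)\ge\tfrac7{16}\ge\varepsilon.$$

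Now let $|y|<1$ at $\xi$, so that $w(y)=Kw(y/K)=y$ on $\mathcal B$. Let $j$ be the last index with $m_j\ge2$ at $\xi$. On $\mathcal B$ we have $m_j>1$ and $m_i<3$ for $i>j$. Hence $G_j=1$ and $H_i=0$ for $i>j$ there. We choose $h$ so that $D=h^T\nabla Q$ satisfies

$$e^T\nabla D\ge1,\qquad\|\nabla D\|\le C\qquad\text{on }\mathcal B.\tag{4.7}$$

If $|r_j|\ge6$ at $\xi$, then $j<T$, and we take $h=q_{j+1}$. On $\mathcal B$ we have $|r_j|>5$ and $V=H_j$. So $D=y(1+A\Lambda'(a_{j+1}))$, and (4.7) holds.

If $|r_j|<6$ at $\xi$, then $j\ge1$, and we take $h=p_j+q_j$. Now

$$D=h^T\nabla V+Ay\big(\Lambda'(a_j)+\Lambda'(r_j)\big),$$

and $\|\nabla D\|\le C$ by (4.5). At a point where $|a_j|$ or $|r_j|$ lies in $[1,12]$, we have $e^T\nabla D\ge A-C_0=1$. At any other point of $\mathcal B$, the inequalities $|r_j|<7$ and $m_j>1$ force $|r_j|<1$ and $|a_j|>12$. Near such a point $V=yr_j+\psi_j(b_j,y)$, so $h^T\nabla V=y$. Since $\Lambda'\ge0$, (4.7) holds again.

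In both cases $h\perp e$, so $h^TF=4\varepsilon^2D(\cdot/\varepsilon)$. By symmetry of $J$, (4.6) and (4.7),

$$h^T\nabla f=F^T\nabla(h^TF)=4\varepsilon F^T\nabla D\ge4\varepsilon(1-Cc_3^2)\ge2\varepsilon\ge\varepsilon\|h\|,$$

provided $c_3$ is small enough. This fixes $c_3$.

*(c) The resisting oracle.* Fix $e$, and divide the first $K^3$ evaluations into $T$ stages of $K$ evaluations. At the start of stage $j$, choose a unit vector $q_j$ orthogonal to all vectors chosen so far and to all points of earlier stages.

Let $Q^{(j)}$ be obtained from (4.2) by deleting the terms $G_iH_i$ with $i\ge j$, and substituting $0$ for $r_i$ $(i\ge j)$ and for $a_i$ $(i>j)$. This function involves only objects already chosen. Answer each point $x=\varepsilon\xi$ of stage $j$ by (4.3), with $\nabla Q(\xi)$ replaced by

$$\nabla Q^{(j)}(\xi)+w(y)\pi_{10}(a_j)q_j.\tag{4.8}$$

At the end of the stage, choose a unit vector $p_j$ orthogonal to all chosen vectors and all evaluation points so far. Let $\psi_j$ be given by Lemma 4.1, with $Z$ the set of pairs $(a_j,y)$ of this stage. All these choices are possible because $n\ge1+2T+K^3$.

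It remains to check that the final $F$ reproduces the answers. At a point of stage $j$ we have $r_i=0$ for $i\ge j$ and $a_i=0$ for $i>j$. Since $\pi_3$, $\pi_4$ and $\Lambda$ vanish near $0$, in a neighborhood of this point

$$Q=Q^{(j)}+w(y)\pi_{10}(b_j)w(r_j)+\psi_j(b_j,y).$$

At the point itself $b_j=a_j$ and $w(r_j)=0$. The last two terms therefore have gradients

$$w(y)\pi_{10}(a_j)p_j\qquad\text{and}\qquad w(y)\pi_{10}(a_j)(q_j-p_j).$$

So $\nabla Q(\xi)$ equals (4.8), and the method applied to $F$ generates exactly these $K^3$ points. They are all orthogonal to $p_T$, and (b) completes the proof. □

**Remark 4.1** Bounded level sets do not lower the order. Let $\phi$ be the potential of (4.3) with $\phi(0)=0$, and let $\rho$ exceed the norm of each of the $K^3$ points by at least $1$. Replace $\phi$ by $\phi+\pi_3(\|x\|/\rho)\big(\frac12\|x\|^2-\phi\big)$. The new gradient is Lipschitz with an absolute constant, equals $x$ for large $\|x\|$, and is unchanged within distance $1$ of those points.

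## 5 Conclusions

With a modified line search and difference parameter, the HS type method of Zhou and Chen converges globally, in the sense of stationarity of $\frac12\|F\|^2$, for symmetric mappings that are only Lipschitz near a level set. Its bound of $O(\varepsilon^{-3})$ evaluations is optimal in high dimension among deterministic methods using values of $F$, and it converges R-linearly under Assumption 3.2. We make no optimality claim for randomized methods, for methods that also evaluate $\phi$, or for the exponent $3-\nu$ with $\nu>0$.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program., 199 (2023), pp. 165-214.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184 (2020), pp. 71-120.

[3] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

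[4] J. M. Danskin, The Theory of Max-Min and its Application to Weapons Allocation Problems, Springer, Berlin, 1967.

[5] Y. Ding and Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082, 2026.

[6] A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program., 13 (1977), pp. 14-22.

[7] G. N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, Comput. Appl. Math., 40 (2021), article 259.

[8] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263-265.

[9] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, Conference on Learning Theory, 2023, arXiv:2302.08300.

[10] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.

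[11] G. Kornowski and O. Shamir, An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization, J. Mach. Learn. Res., 25 (2024), arXiv:2307.04504.

[12] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, SIAM J. Numer. Anal., 37 (1999), pp. 152-172.

[13] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math., 17 (1966), pp. 497-510.

[15] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[16] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

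[17] H. Zhang and W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim., 14 (2004), pp. 1043-1056.

[18] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, International Conference on Machine Learning, 2020.

[19] L. Zhang, W. Zhou and D. Li, Some descent three-term conjugate gradient methods and their global convergence, Optim. Methods Softw., 22 (2007), pp. 697-711.

[20] W. Zhou and X. Chen, On the convergence of a derivative-free HS type method for symmetric nonlinear equations, Adv. Model. Optim., 14 (2012), no. 3.

[21] W. Zhou and D. Shen, An inexact PRP conjugate gradient method for symmetric nonlinear equations, Numer. Funct. Anal. Optim., 35 (2014), pp. 370-388.
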